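# Minimum Description Length codes of large fully connected spin models are critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubero, Marsili and Roudi proposed that the optimal codes of Minimum Description Length (MDL) sit at a second order phase transition, with the coding cost as order parameter. We prove this as $n\to\infty$ for the model with all interactions of order at most $p$ among $n$ spins, for every fixed $p\ge2$. The case $p=2$ is the Sherrington-Kirkpatrick model with free couplings. The sample size may grow at any rate faster than the number $d$ of parameters. For $0\le h<1$, a sample drawn from the optimal code costs at least $h$ bits per spin with probability $\exp[-(h^p+o(1))\frac d2\log d]$. Under a bias $\beta$ on this scale, the cost per spin vanishes for $\beta\le0$ and equals $(\beta/p)^{1/(p-1)}$ for $0\le\beta\le p$. The unbiased code is therefore exactly at the critical point. The same law holds for the entropy of a model drawn from Jeffreys prior and, for samples of size at least $4^n$, for the empirical entropy.

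## 1 Introduction

Statistical models fitted to data on complex systems often look critical [1]. One line of work traces this to the nature of inference. Mastromatteo and Marsili [2] argued that distinguishable models accumulate near critical points. Cubero, Marsili and Roudi [3] made a sharper proposal, reviewed in [4]: optimal compression is itself a critical phenomenon. They used the Normalized Maximum Likelihood (NML), the optimal code of MDL [5, 6], to generate samples. They found that any bias towards lower coding cost makes the samples collapse, and concluded that the code sits at a second order transition.

Their argument applies to a fixed model. In that setting it establishes a singularity, but the order parameter jumps (Section 1.2). A continuous transition has to be sought in a thermodynamic limit. This requires the partition function of the code for a large interacting model, which [3] regards as intractable and samples numerically for up to twelve spins.

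This paper takes that limit for fully connected spin models. We compute the whole large deviation function of the coding cost. The transition is continuous, it occurs exactly at the NML, and its exponent is set by the order of the interactions.

The closest earlier calculations are those of Beretta et al. [7], who obtained the complexity of several small or specially structured spin models and argued that pairwise models are complex. Abbott and Machta [8] showed in other model classes that Jeffreys prior can concentrate strongly in high dimension. We know of no earlier determination of the distribution of the coding cost in a large interacting model.

The remainder of this section fixes the setting. Section 2 states the results and derives them from four lemmas, which are proved in the appendices. Section 3 discusses their meaning and limits.

### 1.1 Spin Models and Their Coding Cost

We write configurations as $s\in\chi=\{0,1\}^n$, which is equivalent to using $\pm1$ spins. Fix $p\ge2$. Let $\Phi(s)\in\{0,1\}^d$ list the products of $1,\dots,p$ distinct spins, so that $d\sim n^p/p!$. The model is

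$$f(s|\theta)\propto e^{\theta\cdot\Phi(s)},\qquad\theta\in\mathbb R^d .$$

Let $\mathcal P$ be the convex hull of $\Phi(\chi)$. For $\mu\in\mathcal P$, let $f_\mu$ be the distribution of maximal entropy under which $\Phi$ has mean $\mu$, and let $S(\mu)$ be its entropy. The $f_\mu$ form the closure of the model, and $S$ is continuous and concave [9].

A sample $\hat s=(s^{(1)},\dots,s^{(N)})$ has statistic $T=\sum_i\Phi(s^{(i)})=N\hat\mu$ and maximal likelihood $f_{\hat\mu}(\hat s)=e^{-NS(\hat\mu)}$. The NML is

$$\bar P(\hat s)=e^{-NS(\hat\mu)-\bar{\mathcal R}},\qquad e^{\bar{\mathcal R}}=\sum_Tw_T ,$$

where $w_T$ is the probability of observing the statistic $T$ under $f_{T/N}$. Hence $0\le\bar{\mathcal R}\le d\log(N+1)$.

The order parameter is

$$\hat h=\frac{S(\hat\mu)}{n\log2}\in[0,1].$$

For $N\ge d$ the codeword of $\hat s$ has $Nn(\hat h+o(1))$ bits, so $\hat h$ is the coding cost per spin. As in [3], the *resolution* $\hat H[s]$ is the entropy of the empirical distribution of the sample.

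Logarithms are natural. The positive constants $c,C$ may depend on $p$ and on other quantities declared fixed.

### 1.2 Why the Number of Spins Must Grow

At fixed $n$, the generating function studied in [3] is

$$\lim_{N\to\infty}\frac1N\log\sum_{\hat s}\bar P(\hat s)\,e^{N\beta\hat H[s]}=\max(0,\beta\log|\chi|).$$

The upper bound is trivial. For the lower bound, $\bar P$ is at least $(N+1)^{-d}$ times the sampling law of a deterministic model, and also of the uniform one. The first derivative thus jumps at $\beta=0$. On the scale $e^{-N}$ the code does not distinguish the two extreme values of the resolution. They are separated on a finer scale, set by the number of parameters.

## 2 Results

### 2.1 The Coding Cost Undergoes a Second Order Phase Transition

Define

$$a_n=\frac d2\log d,\qquad W(h)=\sum_{\hat s:\ \hat h\ge h}e^{-NS(\hat\mu)} .$$

**Theorem 1.** *Fix $p\ge2$, and let $n\to\infty$ with $N/d\to\infty$. For every fixed $h\in[0,1)$,*

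$$\log W(h)=\frac d2\log(Nn)-h^pa_n+o(a_n).\tag{1}$$

*Consequently*

$$\bar P\{\hat h\ge h\}=e^{-a_n(h^p+o(1))}.\tag{2}$$

There is no upper limit on $N$. Following [3], we tilt the code by the order parameter:

$$\bar P_\beta(\hat s)=\bar P(\hat s)\,e^{a_n[\beta\hat h-\phi_n(\beta)]},$$

where $\phi_n$ ensures normalization. Since $\bar P_\beta\propto\bar P^{\,1-\beta a_n/(Nn\log2)}$, the tilt is a change in the temperature of the code.

**Theorem 2.** *Under the same assumptions, for every fixed $\beta$, we have $\phi_n(\beta)\to\phi(\beta)$ and $\hat h\to h(\beta)$ in $\bar P_\beta$-probability, where*

$$\big(\phi(\beta),\,h(\beta)\big)=\begin{cases}(0,\ 0),&\beta\le0,\\[2pt] \big((p-1)(\beta/p)^{p/(p-1)},\ (\beta/p)^{1/(p-1)}\big),&0\le\beta\le p,\\[2pt] (\beta-1,\ 1),&\beta\ge p.\end{cases}$$

The order parameter is continuous at $\beta=0$. The susceptibility $\phi''$ jumps there from $0$ to $1/2$ when $p=2$, and diverges as $\beta^{-(p-2)/(p-1)}$ when $p>2$.

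*Proof.* The function $h^p$ is strictly increasing. So (2) gives $\bar P\{h\le\hat h<h'\}=e^{-a_n(h^p+o(1))}$ whenever $h<h'<1$. Dividing $[0,1]$ into short intervals shows that $\phi_n(\beta)\to\max_{0\le h\le1}(\beta h-h^p)$. It also shows that $\bar P_\beta$ concentrates at the unique maximizer. ∎

**Corollary 3.** *For fixed $p\ge2$ and $n\to\infty$, Equation (2) and Theorem 2 also hold*

*(a) with $\hat H[s]/(n\log2)$ in place of $\hat h$, provided $N\ge4^n$;*

*(b) for the entropy per spin, in bits, of $f(\cdot|\theta)$, when $\theta$ is drawn from Jeffreys prior.*

*Proof.* We have $\hat H[s]\le S(\hat\mu)$. The samples with a given empirical distribution have total probability at most $e^{-N(S(\hat\mu)-\hat H[s])}$. For $N\ge4^n$ and large $n$, it follows that

$$\bar P\{S(\hat\mu)-\hat H[s]\ge1\}\le(N+1)^{2^n}e^{-N}\le e^{-N/2}.$$

This is negligible on the scale $a_n$, which proves (a). Part (b) is proved in Appendix D. ∎

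The next two subsections prove (1). Throughout, $n$ is large.

### 2.2 Few Distinguishable Models Have High Entropy

We represent each distribution by its square root and multiply it by phases. If the entropy is high, many of the resulting vectors are far apart. Yet their tensor powers all lie in a space of known dimension, and this bounds $W(h)$.

Write $\mathbb T=\mathbb R/\mathbb Z$ and $\tilde f(\xi)=\sum_sf(s)e^{2\pi i\xi\cdot\Phi(s)}$. Put $\delta=(\log n)^{-3p-3}$. The exponent $h^p$ comes from the following estimate (Appendix A).

**Lemma 4.** *Fix $h\in[0,1)$. Uniformly over all distributions $f$ on $\chi$ with entropy at least $hn\log2$, the set $\{\xi\in\mathbb T^d:|\tilde f(\xi)|\ge1-\delta\}$ has measure at most $e^{-a_n(h^p-o(1))}$.*

For each attainable $T$, let $v_T=\sqrt{f_{T/N}}\in\mathbb R^\chi$, and put $x_{TT'}=v_T\cdot v_{T'}\in[0,1]$. Let $\xi v$ denote the vector with entries $e^{2\pi i\xi\cdot\Phi(s)}v(s)$.

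The entry of $(\xi v_T)^{\otimes k}$ at $(s^1,\dots,s^k)$ depends only on $\sum_i\Phi(s^i)$. All these tensors therefore lie in one space of dimension at most $\mathcal L(k)=|k\mathcal P\cap\mathbb Z^d|$. Clearly $\mathcal L(k)\le(k+1)^d$. Moreover,

$$\mathcal L(k)\le\big(Ck\sqrt{n/d}\,\big)^d\qquad(k\ge d).\tag{3}$$

Indeed, Urysohn's inequality gives $\mathrm{vol}(K)^{1/d}\le(C/d)\,\mathbb E\max_{y\in K}g\cdot y$ for a convex body $K$ and a standard Gaussian vector $g$. The body $K=k\mathcal P+[0,1]^d$ has volume at least $\mathcal L(k)$. Since $\mathcal P$ has $2^n$ vertices, the expectation is at most $k\sqrt{2dn\log2}+d$.

The next two lemmas are proved in Appendix B. For weights $w_i$ and a matrix $E$, write $\|E\|_w^2=\sum_{i,j}w_iw_j|E_{ij}|^2$.

**Lemma 5.** *Let $u_i$ be finitely many unit vectors, and let $e_i$ be orthonormal. Put $w_i=|\langle e_i,u_i\rangle|^2$ and $W=\sum_iw_i$. If the Gram matrix of the $u_i$ is $\sum_{l\ge0}E_l$, with $\operatorname{rank}E_l\le R_l$, then*

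$$W\le\sqrt{R_0W}+\sum_{l\ge1}R_l^{3/4}\|E_l\|_w^{1/2}.$$

Set $L=\lceil d\log^2n\rceil$ and $N_*=N\lceil\delta^{-5}\rceil$.

**Lemma 6.** *Let $\nu\in[N_*/2,N_*]$ and $k\ge\sqrt{N_*L}$ be integers. There is a polynomial $q$ of degree at most $2k$, with the parity of $\nu$ and with absolute coefficients summing to at most $9^k$, such that for every $T$*

$$\sum_{T'}w_{T'}\,\big|x_{TT'}^\nu-q(x_{TT'})\big|^2\le C^Le^{-k^2/2N_*}.$$

**Proof of the upper bound in (1).**

*Making copies.* Consider the $T$ with $S(T/N)\ge hn\log2$. Draw $\xi_1,\dots,\xi_J$ independently and uniformly from $\mathbb T^d$. Keep the pair $(T,j)$ if

$$|\tilde f_{T/N}(\xi_j-\xi_{j'})|<1-\delta\qquad\text{for all }j'\ne j.$$

By Lemma 4 there is an integer $J=e^{a_n(h^p-o(1))}\le d^d$ for which each pair is kept with probability at least $1/2$. Give $(T,j)$ the weight $w_T$. We fix the $\xi_j$ so that the kept pairs have total weight

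$$W'\ge JW(h)/2.\tag{4}$$

Let $1_T\in(\mathbb R^\chi)^{\otimes N}$ be the indicator of the samples with statistic $T$, scaled to unit length. Let $b_1,\dots,b_J$ be orthonormal. We apply Lemma 5 to

$$u_{T,j}=v_T^{\otimes N_*}\otimes b_j,\qquad e_{T,j}=1_T\otimes v_T^{\otimes(N_*-N)}\otimes b_j ,$$

indexed by the kept pairs. The weights are indeed $w_T$. The Gram matrix $G$ has entries $x_{TT'}^{N_*}$ when $j=j'$, and $0$ otherwise.

*Approximating $G$.* Let $k_0=\lceil C_0\sqrt{N_*L}\rceil$, with $C_0$ a large constant. Put $k_l=2^lk_0$ and $k_l'=\lceil32k_l/\delta^2\rceil$. Let $l_*$ be the first $l$ with $k_l'>N_*/2$. Our choice of $N_*$ gives $l_*\ge1$.

For $l<l_*$, take $q$ from Lemma 6 with $k=k_l$ and $\nu=N_*-k_l'$. Write $x^{k_l'}q(x)=\sum_ic_ix^i$, and let $D$ be its degree. Define

$$G_l\big((T,j),(T',j')\big)=\sum_ic_i\,(u\cdot v_{T'})^i\,(u\cdot u)^{(D-i)/2},\qquad u=(\xi_j-\xi_{j'})v_T ,$$

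where the dot product is bilinear. By parity, each column is a homogeneous polynomial of degree $D$ in $\xi_jv_T$. Hence $\operatorname{rank}G_l\le\mathcal L(D)$.

Put $G_{l_*}=G$. Its rank is at most $J\mathcal L(N)$, and $N\le2k'_{l_*}$. By (3),

$$\operatorname{rank}G_0\le R_0:=\big(Ck_0\delta^{-2}\sqrt{n/d}\,\big)^d,\qquad\operatorname{rank}G_l\le d^d2^{ld}R_0\quad(l\le l_*).$$

For $l<l_*$ and $j=j'$, the entry of $G_l$ is $x_{TT'}^{k_l'}q(x_{TT'})$, so Lemma 6 controls its error. For $j\ne j'$ we have $|u\cdot u|\le1$ and

$$|u\cdot v_{T'}|\le\min\Big(1-\tfrac12\|v_T-v_{T'}\|^2,\ 1-\delta+\|v_T-v_{T'}\|\Big)\le1-\delta^2/8 .$$

The entry then has modulus at most $e^{-4k_l}9^{k_l}\le e^{-k_l}$. Also $W'\le d^d(N+1)^d\le e^{k_0}$ and $k_l\ge2^lC_0L$. For $C_0$ large, therefore,

$$\|G-G_l\|_w^2\le W'C^Le^{-k_l^2/2N_*}+W'^2e^{-2k_l}\le W'e^{-2^lL}.$$

*Conclusion.* Take $E_0=G_0$ and $E_l=G_l-G_{l-1}$ for $1\le l\le l_*$. Since $L/(d\log d)\to\infty$, Lemma 5 gives

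$$W'\le\sqrt{R_0W'}+R_0^{3/4}W'^{1/4},$$

so $W'\le4R_0$. Finally $\log R_0=\frac d2\log(Nn)+O(d\log\log n)$. Together with (4), this is the upper bound. ∎

### 2.3 Partly Frozen Models Attain the Bound

The lower bound uses samples in which most observations are random on about $hn$ spins and constant on the others. These observations determine a fraction $h^p$ of the parameters. A small minority of rigidly structured observations accounts for the rest.

A *face* is the set of maximizers on $\chi$ of a polynomial of degree at most $p$. Equivalently, it is the vertex set of a face of $\mathcal P$. The maximizers of such a polynomial over a face again form a face. Appendix C proves the following.

**Lemma 7.** *Fix $h\in[0,1)$ and $\varepsilon>0$. For large $n$ there are a subcube $F_0\subset\chi$ of dimension $n'$ and a family $\mathcal U$ of subsets of $\chi\setminus F_0$, all of the same size $K<d$, such that:*

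1. *$|n'/n-h|\le\varepsilon$, and $n'=0$ if $h=0$;*
2. *$F_0\cup U'$ is a face whenever $U'\subset U\in\mathcal U$;*
3. *$\log|\mathcal U|\ge(1-h^p-\varepsilon)\frac d2\log(nd)$.*

**Proof of the lower bound in (1).**

*The volume of $\mathcal P$.* Take $h=0$ in Lemma 7. Distinct faces have distinct barycentres, and $0\in\mathcal P$. So the vertex sums of the faces $F_0\cup U$ are distinct lattice points of $d\mathcal P$.

Stanley's theorem [10] states that $\mathcal L(k)=\sum_{i=0}^dh_i^*\binom{k+d-i}{d}$, with $h_i^*\ge0$ and $\sum_ih_i^*=d!\,\mathrm{vol}\,\mathcal P$. Thus $|\mathcal U|\le4^dd!\,\mathrm{vol}\,\mathcal P$, and

$$\mathrm{vol}\,\mathcal P\ge(n/d)^{d/2}e^{-o(a_n)}.\tag{5}$$

For $p=2$, a sharper estimate is given in [11].

*Nearly uniform samples.* We claim that, for fixed $\varepsilon\in(0,1)$ and uniformly in $N\ge d$,

$$W(1-\varepsilon)\ge(Nn/d)^{d/2}e^{-o(a_n)}.\tag{6}$$

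Let $\mu_0$ be the mean of $\Phi$ under the uniform distribution, and put $\mathcal P'=(1-\varepsilon/8)\mu_0+(\varepsilon/8)\mathcal P$. For $\mu\in\mathcal P'$, concavity shows that a sample drawn from $f_\mu$ has entropy at least $(1-\varepsilon/8)Nn$ bits.

At most $(N+1)^d2^{(1-\varepsilon)Nn}$ samples have $\hat h<1-\varepsilon$. If they have probability $\pi$ under $f_\mu$, then

$$(1-\varepsilon/8)Nn\le1+d\log_2(N+1)+(1-\pi\varepsilon)Nn ,$$

so $\pi\le1/4$. Chebyshev's inequality gives $\|\hat\mu-\mu\|\le\sqrt{d/N}$ with probability at least $3/4$. Hence this event and $\hat h\ge1-\varepsilon$ hold together with probability at least $1/2$.

Integrate over $\mu\in\mathcal P'$, using $f_\mu(\hat s)\le e^{-NS(\hat\mu)}$. A ball of radius $\sqrt{d/N}$ has volume at most $(C/N)^{d/2}$, so

$$\tfrac12\mathrm{vol}\,\mathcal P'\le(C/N)^{d/2}\,W(1-\varepsilon).$$

With (5), this proves (6).

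*Joining the two parts.* Fix $\varepsilon$ with $h+3\varepsilon<1$, and apply Lemma 7 with $h+3\varepsilon$ in place of $h$. On $F_0$ the model restricts to the same model on $n'$ spins, which has $d'=(h^p+O(\varepsilon))d$ parameters.

For each $U\in\mathcal U$, add the points of $U$ to $F_0$ one at a time. Extend the result to a maximal chain of faces

$$F_0\subset F_1\subset\dots\subset F_{d-d'}=\chi .$$

Put $b=\lfloor\varepsilon N/2d\rfloor$. Let $\mathcal X_U$ consist of the samples with the following two properties.

- Each layer $F_j\setminus F_{j-1}$ contains $N_j\in(b,2b]$ observations.
- The remaining $N_0\ge(1-\varepsilon)N$ observations, which lie in $F_0$, have $\hat h\ge1-\varepsilon$ in the model on $n'$ spins.

By concavity, these samples have $\hat h\ge(1-\varepsilon)^2(h+2\varepsilon)\ge h$.

Any distribution of the model on $F_0$ is the conditional law of a distribution of the full model that gives mass $N_j/N$ to layer $j$, for every $j$. To see this, add to the exponent a multiple of a polynomial that vanishes on $F_{j-1}$ and is positive elsewhere. Doing so for $j=1,2,\dots$ in turn sets the weight of each layer without changing the earlier ones.

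Now fix the layer of each observation and the subsample in $F_0$. Sum the likelihood under such a distribution over the other observations, and optimize the distribution on $F_0$. Then sum over what was fixed. By (6) for $n'$ spins,

$$\sum_{\hat s\in\mathcal X_U}e^{-NS(\hat\mu)}\ge(Nn/d)^{d'/2}e^{-o(a_n)}\sum_{N_1,\dots,N_{d-d'}}N!\prod_{j\ge0}\frac{(N_j/N)^{N_j}}{N_j!}.$$

By Stirling's formula, the last sum is at least $(cb)^{(d-d')/2}$.

In a sample of $\mathcal X_U$, every point of $U$ occurs more than $b$ times. Thus a sample belongs to at most $2^{N/b}=e^{O(d)}$ of the sets $\mathcal X_U$. Summing over $U$ gives

$$\log W(h)\ge\frac{d'}2\log\frac{Nn}d+\frac{d-d'}2\log\frac Nd+\frac{d-d'}2\log(nd)-\big(O(\varepsilon)+o(1)\big)a_n .$$

The first three terms add up to $\frac d2\log(Nn)-\frac{d'}2\log d$. Letting $\varepsilon\to0$ proves (1). Equation (2) follows on dividing by $W(0)$. ∎

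## 3 Discussion

Theorem 2 confirms the criticality proposed in [3] for large fully connected spin models. Three properties of the rate function $h^p$ are responsible. Its minimum lies at zero cost, so no bias can lower the cost per spin. Its slope vanishes there, so every positive bias raises the cost. It is strictly convex, so the cost rises continuously. As $p$ grows, $h(\beta)$ approaches a step, as seen in the simulations of the Dirichlet model in [3].

Interactions are necessary. For independent spins and $N\to\infty$, the magnetizations are independent and follow the arcsine law [3]. Then $\hat h$ is an average of $n$ independent bounded variables with mean $2-1/\log2\approx0.56$. Its generating function, on the natural scale $n$, is analytic.

The criticality of the code does not place its typical models at an ordinary thermal critical point. For the ferromagnet with two parameters, Jeffreys prior accumulates near the Curie point [2]. When all couplings are free, Corollary 3(b) gives vanishing total mass to the models whose entropy per spin exceeds any fixed $h>0$, critical or not.

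The rate function also has a coding interpretation. A code may first announce $\hat h$ to accuracy $1/n$, and then use the NML restricted to that range. This costs at most $O(\log n)$ extra nats, and it saves $(h^p-o(1))a_n$ nats on every sample with $\hat h\ge h$. No code saves more to leading order on all those samples, because their minimax regret is $\log W(h)$.

Our estimates show that the typical fitted entropy is $o(n)$, but they do not determine its order. In particular they do not decide the other proposal of [3], that typical samples have broad frequency distributions and nearly maximal relevance. They do not cover hidden units or samples of size $O(d)$, and they give no useful error bound for small $n$.

## Appendix A. Entropy and Phases: Proof of Lemma 4

We expose the spins one at a time and use their conditional variances, as Rao and Yehudayoff [12] do for a single inner product. Each step of our induction trades one factor of the spins for an independent vector with independent entries.

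Put $\sigma=1/\log n$, $l=\lceil n\log n\rceil$ and $\psi(u)=1-\cos2\pi u$. For a symmetric random integer vector $Y$, let

$$\Lambda_t(Y)=\int e^{-t\,\mathbb E\psi(\xi\cdot Y)}d\xi ,$$

with the integral over the torus. This is the probability that a sum of Poisson($t$) many independent copies of $Y$ vanishes.

Let $\zeta$ have $l$ independent entries, each the difference of two independent Poisson($1/2$) variables. Then $\mathbb Ee^{2\pi iu\zeta_1}=e^{-\psi(u)}$. Let $Z_q$ be the tensor product of $q$ independent copies of $\zeta$, and let $Z_0$ be a random sign. Let $\Phi_j(x)$ list the products of exactly $j$ distinct bits of $x$, with $\Phi_0=1$. Put $t_j=l^p\sigma^{-2j-2}$.

**Claim.** *Let $0\le j\le p$ and $\rho\ge0$. Let $x$ be a random string of at most $n$ bits, independent of $Z_{p-j}$, with no atom larger than $2^{-\rho}$. Uniformly in $\rho$ and in the law of $x$,*

$$-\log\Lambda_{t_j}\big(\Phi_j(x)\otimes Z_{p-j}\big)\ge\tfrac12\,l^{p-j}\Big(\frac{\rho^j}{j!}-o(n^j)\Big)\log d.\tag{7}$$

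*The case $j=0$.* For $\xi$ with entries in $[-\frac12,\frac12]$, we show by induction on $q$ that

$$\mathbb E\psi(\xi\cdot Z_q)\ge c_q\min(1,\|\xi\|^2).$$

This is clear for $q=0$. Otherwise, split $\xi$ into slices $\xi_1,\dots,\xi_l$. Put $m_b=\min(1,\|\xi_b\|^2)$ and $\Sigma=\sum_b\psi(\xi_b\cdot Z_{q-1})$. Averaging over one factor $\zeta$ gives $\mathbb E\psi(\xi\cdot Z_q)=\mathbb E(1-e^{-\Sigma})$.

By induction, $\mathbb E\Sigma\ge c\sum_bm_b$. The fourth moment inequality for multilinear forms, $\mathbb E(\xi_b\cdot Z_{q-1})^4\le C\|\xi_b\|^4$, gives $(\mathbb E\Sigma^2)^{1/2}\le C\sum_bm_b$. By the Paley-Zygmund inequality, $\Sigma\ge c\sum_bm_b$ with probability at least $c$. This completes the induction on $q$.

It follows that $\Lambda_{t_0}(Z_p)\le(C/t_0)^{l^p/2}+e^{-ct_0}$, which implies (7) for $j=0$.

*Locating the entropy.* Let $j\ge1$. Let $v_i$ and $H_i\le1$ be the variance and the entropy, in bits, of $x_i$ given the realized prefix $x_{<i}$. Put

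$$\lambda_i=\min\big(\rho,\,-\log_2\Pr(x_{\le i})\big).$$

This increases from $0$ to $\rho\le n$. Its increments are at most $-\log_2\Pr(x_i|x_{<i})$, which has conditional mean $H_i$ and bounded second moment. Telescoping $\lambda_i^j$ gives

$$\frac{\rho^j}j\le\sum_i\mathbb E\big[\lambda_{i-1}^{j-1}H_i\big]+O(n^{j-1}).$$

Let $I=\{i:\Pr(v_i\ge\sigma)\ge\sigma\}$. For $i\in I$, let $\rho_i$ be the largest number for which the event

$$\mathcal A_i=\{v_i\ge\sigma,\ \lambda_{i-1}\ge\rho_i\}$$

has probability at least $\sigma$. When $v_i<\sigma$ we have $H_i=o(1)$. Therefore the $i$th expectation is at most $\rho_i^{j-1}+o(n^{j-1})$ for $i\in I$, and it is $o(n^{j-1})$ otherwise. Hence

$$\sum_{i\in I}\rho_i^{j-1}\ge\frac{\rho^j}j-o(n^j).\tag{8}$$

Let $y_i$ have the law of $x_{<i}$ conditioned on $\mathcal A_i$. Its atoms are at most $2^{-\rho_i}/\sigma$.

*Exposing the bits.* Take Poisson($t_j$) many independent copies of $(x,Z_{p-j})$, indexed by $a$. Put $X_i=\Phi_{j-1}(x_{<i})\otimes Z_{p-j}$. The sum of the copies of $\Phi_j(x)\otimes Z_{p-j}$ vanishes exactly when all the events

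$$\mathcal E_i=\Big\{\sum_ax_{a,i}X_{a,i}=0\Big\}$$

occur. Reveal the number of copies and their $Z$'s, then all the first bits, then all the second bits, and so on.

A bit of variance $v$ satisfies $|\mathbb Ee^{2\pi iux_i}|\le e^{-v\psi(u)}$. By Fourier inversion, the probability of $\mathcal E_i$ given the past is at most

$$Q_i=\int\exp\Big(-\sum_av_{a,i}\,\psi(\omega\cdot X_{a,i})\Big)d\omega .$$

Thus $\mathbb E\prod_i(1_{\mathcal E_i}/Q_i)\le1$. Apply Hölder's inequality to

$$\prod_i1_{\mathcal E_i}=\Big(\prod_i\frac{1_{\mathcal E_i}}{Q_i}\Big)^{l/(l+n)}\prod_i(Q_i^l)^{1/(l+n)} .$$

Since $Q_i\le1$, this yields

$$\Lambda_{t_j}\big(\Phi_j(x)\otimes Z_{p-j}\big)\le\prod_{i\in I}(\mathbb EQ_i^l)^{1/(l+n)}.\tag{9}$$

Averaging over the Poisson sample gives

$$\mathbb EQ_i^l=\int\exp\Big(-t_j\,\mathbb E\Big[1-e^{-v_i\sum_{b\le l}\psi(\omega_b\cdot X_i)}\Big]\Big)\,d\omega_1\cdots d\omega_l .$$

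We have $1-e^{-vy}\ge v(1-e^{-y})$ for $v\in[0,1]$. So the inner expectation is at least

$$\sigma^2\,\mathbb E\Big[1-e^{-\sum_b\psi(\omega_b\cdot X_i)}\,\Big|\,\mathcal A_i\Big]=\sigma^2\,\mathbb E\Big[\psi\Big(\sum_b\zeta_b\,\omega_b\cdot X_i\Big)\,\Big|\,\mathcal A_i\Big],$$

where $\zeta$ is a new independent copy. Consequently

$$\mathbb EQ_i^l\le\Lambda_{t_{j-1}}\big(\Phi_{j-1}(y_i)\otimes Z_{p-j+1}\big).$$

Insert the claim for $j-1$ into (9). With (8) and $l/(l+n)\to1$, we obtain (7).

*Proof of the lemma.* We may assume $h>0$. Let $\mathcal A=\{s:f(s)\le2^{-(h-2\sigma)n}\}$. The entropy of $f$, in bits, is at most $(h-2\sigma)n+nf(\mathcal A)+1$. Hence $f(\mathcal A)\ge\sigma$. Let $x$ have the law $f(\cdot|\mathcal A)$, so that (7) applies with $\rho=hn-o(n)$.

Let $\mathcal B$ be the set in the lemma. For $\xi\in\mathcal B$ there is a $\xi_0$ with $\mathbb E_f\psi(\xi_0+\xi\cdot\Phi)\le\delta$. This expectation stays below $8\delta$ on an interval of values of $\xi_0$ of length $\delta$. Therefore

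$$|\mathcal B|\,\delta\,e^{-8t_p\delta/\sigma}\le\Lambda_{t_p}\big(Z_0\,(1,\Phi(x))\big)\le\Lambda_{t_p}\big(Z_0\,\Phi_p(x)\big)\le e^{-a_n(h^p-o(1))}.$$

The middle inequality holds because deleting coordinates increases the probability of a zero sum. Since $t_p\delta/\sigma=O(d)$, the lemma follows. ∎

## Appendix B. Approximating Gram Matrices

### B.1 Proof of Lemma 5

Adjust the phases of the $e_i$ so that $\langle e_i,u_i\rangle\ge0$. Let $G$ be the Gram matrix and $D=\mathrm{diag}(\sqrt{w_i})$. The operator $A:e_i\mapsto\sqrt{w_i}\,u_i$ satisfies $A^*A=DGD$. Writing $\sigma_i$ for singular values, we have

$$W=\sum_i\langle e_i,Ae_i\rangle\le\sum_i\sigma_i(DGD)^{1/2}.$$

The largest $\operatorname{rank}E_0$ terms contribute at most $\sqrt{R_0W}$, because $\operatorname{tr}DGD=W$. By Weyl's inequality, the others contribute at most $\sum_i\sigma_i(D(G-E_0)D)^{1/2}$.

The function $X\mapsto\sum_i\sigma_i(X)^{1/2}$ is subadditive, by Rotfel'd's theorem [13]. By Hölder's inequality, its value at $DE_lD$ is at most $R_l^{3/4}\|E_l\|_w^{1/2}$. ∎

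### B.2 Proof of Lemma 6

Put $r=\sqrt{L/N_*}$ and $x_{TT'}=\cos\alpha_{TT'}$, with $\alpha_{TT'}\in[0,\pi/2]$.

*The weight of a ball.* For an integer $t\ge1$, let $W_t$ be the total weight of the $T'$ with $\alpha_{TT'}\le tr$. Any two vectors of this ball have inner product $x\ge1-2t^2r^2$.

Expand their Gram matrix entrywise as $x^{N_*}=\sum_i\binom{N_*}i(x-1)^i$. A polynomial of degree $i$ in $x$ gives a matrix of rank at most $(i+1)^{d+1}$. For $i>11t^2L$, the entries of the $i$th term have modulus at most $(2et^2L/i)^i\le2^{-i}$.

Apply Lemma 5 to the vectors of Section 2.2 with $J=1$, collecting the terms $i\le11t^2L$ in $E_0$. This gives

$$\sqrt{W_t}\le(11t^2L+1)^{(d+1)/2}+\sum_{i>11L}(i+1)^{d+1}2^{-i/2}.$$

The last sum is at most $1$, so $W_t\le4(12t^2L)^{d+1}$. Summing over shells,

$$\sum_{T'}w_{T'}(1+\alpha_{TT'}/r)^{1-L}\le\sum_{t\ge1}W_t\,t^{1-L}\le e^L.\tag{10}$$

*The polynomial.* We smooth the classical Chebyshev truncation of $x^\nu$ [14]. Let $X$ be a sum of $\nu$ independent random signs, so that $\cos^\nu\alpha=\mathbb E\cos X\alpha$.

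Let $\vartheta$ be the convolution of the indicator of $[-3k/2,3k/2]$ with $L$ uniform densities on $[-k/2L,k/2L]$. It takes values in $[0,1]$, equals $1$ on $[-k,k]$, and vanishes outside $[-2k,2k]$. Define

$$q(\cos\alpha)=\mathbb E[\vartheta(X)\cos X\alpha].$$

The absolute coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$. So $q$ has the required degree, parity and coefficients.

Let $\Delta(\alpha)=|\cos^\nu\alpha-q(\cos\alpha)|$. Hoeffding's inequality gives

$$\Delta(\alpha)\le\Pr(|X|>k)\le2e^{-k^2/2N_*}.\tag{11}$$

Fourier inversion of $\vartheta$ gives $q(\cos\alpha)=\int_{\mathbb R}\mathcal K(\gamma)\cos^\nu(\alpha+\gamma)\,d\gamma$, where

$$|\mathcal K(\gamma)|\le k\min\big(1,(2L/k|\gamma|)^L\big),\qquad\int|\mathcal K|\le8L .$$

Suppose $4r\le\alpha\le\pi/2$. For $|\gamma|\le\alpha/2$ we have $|\cos^\nu(\alpha+\gamma)|\le e^{-L(\alpha/r)^2/16}$. Since $L/k\le r$, the range $|\gamma|>\alpha/2$ contributes at most $8(4r/\alpha)^{L-1}$. Hence

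$$\Delta(\alpha)\le C^L(1+\alpha/r)^{1-L}.\tag{12}$$

This is trivially true for $\alpha<4r$ as well. Multiply (11) by (12) and use (10). ∎

## Appendix C. Constructing Ground States: Proof of Lemma 7

Auxiliary spins will select one of many optimization problems, and we shall make the optima of all the problems tie. Castillo and Ferroni [15] use a lifting of this kind to build $0/1$-polytopes with many facets. Here the polytope is prescribed, so the problems have to be built from product vectors.

Fix a small $\eta>0$, a large integer $B$, and then a large power of two $\kappa$. The $\mathbf e_i$ denote coordinate vectors.

### C.1 A Basis of Product Vectors

Alon and Vu [16] proved that the largest absolute entry of the inverse of an invertible $0/1$ matrix of order $k$ can be as large as $k^{(1/2+o(1))k}$. Choose such a matrix $M_0$ of order $\kappa-1$. After permuting rows and columns, $\gamma=(M_0^{-1})_{11}$ satisfies

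$$H:=\lfloor\gamma^2\rfloor\ge\kappa^{(1-\eta)\kappa}.$$

The rows $w_i$ of $(M_0\ \ \mathbf e_1)$ form a basis of the hyperplane orthogonal to $\nu=(M_0^{-1}\mathbf e_1,-1)$. Let a prime denote the exchange of the first and last coordinates. Consider, in this order, the $2\kappa$ vectors

$$\mathbf e_2\otimes w_i,\qquad\mathbf e_1\otimes w_i',\qquad(\mathbf e_1+\mathbf e_2)\otimes\mathbf e_\kappa,\qquad\mathbf e_1\otimes\mathbf e_1$$

of $\mathbb R^2\otimes\mathbb R^\kappa$. The first $2\kappa-1$ are independent, because $\nu_\kappa\ne0$. The functional $-\mathbf e_1\otimes\nu'-\gamma\,\mathbf e_2\otimes\nu$ vanishes on them and equals $1$ on the last one. So they form a basis, and this functional is the last member of the dual basis. Its value at $\mathbf e_2\otimes\mathbf e_1$ is $\rho=-\gamma^2$.

Let $k=\kappa^r$ be the largest power of $\kappa$ not exceeding $n^{1-\eta}$. Put $R=(p-1)r$ and $m=2^R$. For $\kappa$ large, $m\le n^{\eta/2}$ and $m$ divides $k$.

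The $R$th tensor power of our basis consists of vectors $u_j\otimes z_j$, indexed by $j\in\{1,\dots,2\kappa\}^R$. Here

$$u_j\in\{0,1\}^m,\qquad z_j=z_j^2\otimes\dots\otimes z_j^p,\qquad z_j^c\in\{0,1\}^k .$$

Let $\Theta_j$ be the dual basis. Write $|j|$ for the number of coordinates of $j$ equal to $2\kappa$. Call $j$ *good* if $|j|\ge q:=\lfloor(1-\eta)R/2\kappa\rfloor$. By the law of large numbers, a fraction $1-o(1)$ of the $mk^{p-1}$ indices are good.

For good $j$, consider the first $q$ positions where $j$ equals $2\kappa$. For $\tau\subset\{1,\dots,q\}$, obtain $u_{j,\tau}$ from $u_j$ by replacing the factor $\mathbf e_1$ by $\mathbf e_2$ at the positions in $\tau$. These are $0/1$ vectors with disjoint supports. The expansion of $u_{j,\tau}\otimes z_j$ in the basis involves only indices that agree with $j$ outside the replaced positions. The coefficient of $j$ itself is $\rho^{|\tau|}$.

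For digits $t\in\{0,\dots,H-1\}^{q-1}$, let $x(j,t)\in\{0,1\}^m$ be the sum of the $u_{j,\tau}$ over the first $t_i$ sets $\tau$ of each size $i=1,\dots,q-1$. There are enough sets because $q\ge H$ for large $n$. Then

$$\Theta_j\big(x(j,t)\otimes z_j\big)=\sum_it_i\rho^i,\qquad\Theta_{j'}\big(x(j,t)\otimes z_j\big)=0\quad\text{if }j'\ne j\text{ and }|j'|\ge|j|.\tag{13}$$

Let $D$ be the $q$th power of the denominator of $\rho$. Since $|\rho|\ge H$, the numbers $v(t)=D\sum_it_i\rho^i$ are distinct integers, each with $O(\log n)$ bits. They form a set $V$ with

$$|V|=H^{q-1}\ge n^{(p-1)/2-O(\eta)}.$$

### C.2 A Face That Runs a Circuit

Set aside $B$ grids of *data spins*, each with $g=\lfloor n/((B+1)k)\rfloor$ rows of length $k$. Let $A$ be the union of the first $\lfloor hB\rfloor$ grids, and let $n'=|A|$. At least $n/(B+1)$ spins remain as auxiliaries. Put $Q=\lfloor n^{1-2\eta}\rfloor$.

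A *label* is a triple $a=(\mathbf G,j,o)$, where:

- $\mathbf G=(G_1,\dots,G_p)$ consists of rows from $p$ distinct grids, in increasing order and not all in $A$;
- $j$ is a good index;
- $o\in\{0,\dots,Q-1\}$.

Labels can be written with $\ell$ bits, where $2^\ell=O(g^pmk^{p-1}Q)=O(n^{p-\eta/2})$. In particular, their number $K$ is less than $d$.

A label and digit strings $t^1,\dots,t^{k/m}$ define a *pattern* of the data spins. Row $G_1$ is the concatenation of the blocks $x(j,t^i)$. Row $G_c$ is $z_j^c$ for $c\ge2$. All other data spins are zero. Each grid has at most one nonzero row, so each data spin is the product of a row bit and a column bit. Put

$$\Psi=\sum_i\Big(\tfrac12v(t^i)^2+\frac oQ\,v(t^i)\Big).$$

Take a circuit of AND and NOT gates whose inputs are a flag $\iota$, a label and the digits. It accepts the inputs with $\iota=1$ and valid codes, and also the all-zero input. It computes:

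- the row and column bits of the pattern, all zero when $\iota=0$;
- the indicator of each possible value of $|j|$;
- the integer $2Q\Psi$ in two's complement notation;
- for each of $p$ nearly equal pieces of the string $(\iota,a)$, the indicator of each value of that piece.

Each row bit, column bit and indicator needs $(\log n)^{O(1)}$ gates, because the vectors involved are tensor products of $O(\log n)$ fixed vectors. So does each term of $\Psi$. The circuit therefore has size $(g+k+2^{\ell/p})(\log n)^{O(1)}=o(n)$. Assign an auxiliary spin to each input and gate.

On bits, the standard quadratic penalty [17]

$$yz-2s(y+z)+3s\tag{14}$$

is nonnegative and vanishes exactly when $s=yz$. Likewise $(s+y-1)^2$ enforces a NOT gate. Hence the configurations in which the circuit is consistent and accepts, and the unused auxiliaries vanish, form a face.

On this face, minimize the sum of the penalties (14) over the data spins $s$, with $y,z$ their row and column bits. For spins in $A$, replace $3s$ by $3s\iota$, so that these spins are free when $\iota=0$. We obtain a face

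$$\mathcal F=F_0\cup\bigcup_a\mathcal F_a .$$

Here $F_0$ is a subcube whose free spins are those of $A$. The set $\mathcal F_a$ has one configuration for each choice of digits, and it displays the corresponding pattern. On $\mathcal F$, the indicator $1_a$ of $\mathcal F_a$ is a product of $p$ auxiliary spins.

### C.3 Counting the Faces

Consider the numbers $\bar v+o/Q$, where $\bar v$ is a midpoint of consecutive elements of $V$ and $0\le o<Q$ is an integer. Distinct midpoints differ by at least $1$, so these are $(|V|-1)Q$ distinct numbers. Let $Y$ contain one point from each of the open intervals into which they cut the line. Then

$$|Y|\ge n^{(p+1)/2-O(\eta)}=(nd)^{1/2-O(\eta)}.$$

For each triple $(\mathbf G,j,i)$, with $j$ good and $i\le k/m$, choose $y_{\mathbf G,j,i}\in Y$. Let $s_G$ denote the spins of row $G$, and $s_{G,i}$ those of its $i$th block. For large $M$, define

$$\mathcal E(s)=\sum_{\mathbf G,j,i}M^{|j|}\,y_{\mathbf G,j,i}\,D\,\Theta_j\big(s_{G_1,i}\otimes s_{G_2}\otimes\dots\otimes s_{G_p}\big)\;-\;M^{|j(s)|}\,\Psi(s).$$

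In the last term, both factors are read linearly from the outputs of the circuit. So $\mathcal E$ has degree at most $p$. It is constant on $F_0$, because every $\mathbf G$ contains a row outside $A$.

On $\mathcal F_a$, with $a=(\mathbf G,j,o)$, only the terms with this $\mathbf G$ survive. By (13), as $M\to\infty$ with everything else fixed,

$$M^{-|j|}\mathcal E=\sum_i\Big[\Big(y_{\mathbf G,j,i}-\frac oQ\Big)v(t^i)-\tfrac12v(t^i)^2\Big]+O(1/M).$$

For $M$ large, $\mathcal E$ thus has a unique maximizer $s_a$ on each $\mathcal F_a$. In it, $v(t^i)$ is the point of $V$ nearest to $y_{\mathbf G,j,i}-o/Q$. Let $U$ be the set of all the $s_a$. By the definition of $Y$, the nearest points for the different $o$ determine $y_{\mathbf G,j,i}$. Different choices of the $y$'s therefore give different sets $U$.

For $U'\subset U$, the maximizers over $\mathcal F$ of

$$\mathcal E-\sum_a\big(\mathcal E(s_a)-\mathcal E(F_0)\big)1_a-\sum_{a:\ s_a\notin U'}1_a$$

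are exactly $F_0\cup U'$. So this set is a face.

Finally, the number of triples $(\mathbf G,j,i)$ is

$$(1-o(1))\left[\binom Bp-\binom{\lfloor hB\rfloor}p\right](gk)^p=\big(1-h^p+O(1/B)+o(1)\big)\,d .$$

Each triple contributes $\log|Y|$ to $\log|\mathcal U|$. Also $n'/n=h+O(1/B)$, and $n'=0$ when $h=0$. Taking $\eta$ small and $B$ large proves the lemma. ∎

## Appendix D. Passing to Jeffreys Prior

It is standard that the NML induces Jeffreys prior as $N\to\infty$ [3, 6]. Our parameter space is not compact, so we check that no mass is lost at the boundary. Here $n$ is fixed, and constants may depend on it.

The vectors $\Phi(s)$ generate $\mathbb Z^d$, and $\Phi(0)=0$. The local limit theorem gives $w_T\sim(2\pi N)^{-d/2}(\det I)^{-1/2}$, where $I$ is the Fisher information at $f_{T/N}$. This holds uniformly for $T/N$ in compact subsets of the interior of $\mathcal P$. In the interior, the measures $(2\pi/N)^{d/2}\sum_Tw_T\,\delta_{T/N}$ therefore converge vaguely to $(\det I)^{-1/2}d\mu=\sqrt{\det I}\,d\theta$.

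For any attainable $T$, choose states $s_0,\dots,s_d$ in turn. Take $s_i$ to be most probable under $f_{T/N}$ among the states whose image under $\Phi$ lies outside the affine hull of the previous ones. Let $\pi_i$ be its probability. Write $T=\sum_iT_i\Phi(s_i)$ with $\sum_iT_i=N$. The $T_i$ are rationals with bounded denominators. Only states of probability at most $\pi_i$ contribute to the mean of the $i$th affine coordinate, so $|T_i|\le CN\pi_i$.

Replace the counts of the states by independent Poisson variables, at the cost of a factor $C\sqrt N$. Given the other counts, the values of $T$ and $N$ determine the counts of $s_0,\dots,s_d$. Since $\pi_0\ge2^{-n}$,

$$w_T\le C\prod_{i=1}^d(1+N\pi_i)^{-1/2}\le C\prod_{i=1}^d(1+|T_i|)^{-1/2}.$$

Sum over $T$ and over the finitely many possible bases. The $T$ with $\pi_d\le\eta$ have total weight at most $CN^{d/2}(\sqrt\eta+N^{-1/2})$. For all other $T$, the point $T/N$ lies in a compact subset of the interior that depends only on $\eta$.

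Thus Jeffreys measure is finite, and the law of $\hat\mu$ under $\bar P$ converges weakly to its normalization.

For $h<1$, the set $\{S\ge hn\log2\}$ is convex with nonempty interior. It has positive Jeffreys probability and a null boundary. For each $n$, choose $N\ge nd$ so large that its NML and Jeffreys probabilities are within a factor $2$ of each other. Theorem 1 then gives (2) for Jeffreys prior, and the proof of Theorem 2 applies unchanged. This proves Corollary 3(b). ∎
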